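# Selecting Weighted Base Classes for Continuous Few-shot Learners: The Optimal Worst-Case Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of a few-shot model depends on the base classes it is trained on. Existing selection methods optimize a similarity score, and their guarantees do not reach the trained model. We ask how many base classes are needed when the criterion is that model's loss on $p$-way episodes from the whole candidate pool, $p\ge2$. Selected classes carry sampling weights, and the learner is any deterministic algorithm whose $D$ output parameters depend continuously on those weights. For arbitrary continuous nonnegative losses, we prove that some dataset of $O(p^2D/\varepsilon)$ classes makes the trained model's pool loss and training loss agree within a factor $1+\varepsilon$. If the learner minimizes its training loss, the model is $(1+\varepsilon)$-optimal on the pool. For $D\ge2$ and $\varepsilon\le1$ this budget is optimal in the worst case up to an absolute constant, even for strongly convex losses. The upper bound is an existence theorem, based on a Carathéodory theorem for continuous families of multilinear polynomials. For bounded losses, an additive guarantee holds with all but $O(D)$ selected classes equally weighted. For differentiable strongly convex losses, we also give an explicit unweighted selection algorithm.

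## 1. Introduction

A few-shot learner builds a model from well-labeled base classes and is then tested on episodes, each of which asks it to separate $p$ classes from a handful of images. Labeling a base class is expensive, so only a small part of the available pool may be affordable.

Zhou et al. [1] posed the problem of choosing that part. They showed experimentally that the choice matters, and optimized a submodular proxy derived from their Similarity Ratio. In their General Selection setting the novel classes are unknown and the pool stands in for them. Their theorems bound the proxy. They leave open whether a small base dataset can train a model that is nearly best possible for the whole pool, and how small it can be.

For individual examples, questions of this kind are related to Carathéodory's theorem [8]. As [1] stresses, however, the unit of selection here is a class. Once the classes and their frequencies are fixed, every $p$-tuple of them is a possible episode, with probability proportional to a product of frequencies. The training loss is therefore governed by a polynomial of degree $p$ in the selection.

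Two difficulties follow. First, Carathéodory's theorem fails for such polynomials, and a mixture of two good datasets need not be good. Second, no small dataset preserves the loss of all models. We must preserve the loss of the model that will be trained, which itself depends on the dataset.

We resolve both by constructing a small dataset for every model at once, in a way that varies continuously with the model. Brouwer's theorem then gives a dataset that is accurate for its own trained model. For continuous learners that minimize a continuous nonnegative training loss over $D$ parameters, with $p,D\ge2$ and $\varepsilon\le1$, the worst-case number of weighted classes needed for a $(1+\varepsilon)$-optimal model is

$$\Theta\!\left(p^2D/\varepsilon\right).$$

The upper bound does not depend on the pool size. It needs no convexity, Lipschitz constant, bound on the losses or capacity measure other than $D$. It uses the losses of the whole pool and does not supply an efficient search. We give an explicit algorithm in the strongly convex case only.

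## 2. Related Work

**Few-shot Learning.** Episodic training was popularized by Matching Networks [2] and Prototypical Networks [3]. The design of the base dataset is studied empirically in [1, 4]. Generalization bounds for transfer [5, 6, 7] treat randomly drawn tasks or classes, assume bounded capacity, and typically have additive error of order $m^{-1/2}$ in their number $m$.

**Data Selection.** The closest work is by Hanneke, Moran, Shlimovich and Yehudayoff [8], whose viewpoint we adopt: fix the learner and optimize its data. They show that $D+1$ weighted examples reproduce the minimizer of a sum of strictly convex losses. They also use continuity of the learner, in the data points, to prove lower bounds. Later work sharpens the regression case [9] and studies statistical limits of selection [10]. Coresets and sparsifiers [11, 12, 13] preserve the losses of all models under structural assumptions. These works select the summands of a sum. Applied to episodes, [8] yields a list of $D+1$ weighted episodes, with every other episode among the same classes forbidden. Theorem 5 shows that a base dataset cannot imitate such a list. We know of no earlier bound for class selection at the generality of Theorem 2.

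**Discrepancy and Topology.** We use partial coloring [14, 15], repeated as in [13], and guided by a smooth potential as in [16]. Algorithm 1 is a nonlinear relative of balanced sampling [17]. The principle that a $D$-parameter family can avoid critical points of index above $D$ comes from min-max theory [18], and the use of dimension in continuous selection goes back to Michael [19]. Our contribution is the index estimate for multilinear polynomials, a partial coloring that is continuous in a parameter, and the matching lower bound.

## 3. Preliminary Study

### 3.1. Base Datasets and Episodes

Let $B=\{1,\dots,n\}$ be the pool and let $2\le p\le n$. An *episode* is a $p$-element set $S\subseteq B$. Its loss $\ell_S(\theta)\ge0$ is the expected few-shot loss of model $\theta$ on these classes, for any fixed head and number of shots. For $w\in\mathbb R_{\ge0}^n$, write $w^S=\prod_{i\in S}w_i$, and let $e_j(w)$ be the $j$-th elementary symmetric polynomial.

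A *base dataset* is a vector $w\ge0$ with $e_p(w)>0$. Its *size* is its number of nonzero entries. Drawing $p$ classes with probabilities proportional to $w$, conditioned on being distinct, gives the training loss

$$L_w(\theta)=\frac1{e_p(w)}\sum_{S}w^S\ell_S(\theta).$$

The *pool loss* is $L=L_{\mathbf 1}$. An unweighted selection $U$ corresponds to $w=\mathbf 1_U$.

### 3.2. Three Obstacles

**Random selection can fail.** Let one episode have loss $(\theta-1)^2$ and all others $\zeta\theta^2$. Loss minimization on any dataset missing that episode returns $\theta=0$, whose approximation ratio is unbounded as $\zeta\to0$. A random set of $m$ classes contains the episode with probability at most $(m/n)^p$.

**Uniform approximation can fail.** Let $\ell_S(\theta)=\sum_{i\in S}\max(0,1-2|\theta-i|)$ for $\theta\in\mathbb R$. If class $i$ is unselected, then $L_w(i)=0<L(i)$. A discontinuous learner could always return such an $i$ as its training minimizer, although $\min L=0$. So some assumption on the learner is necessary.

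**Exact matching can fail.** Take $p=2$ and two groups of $N\ge2$ classes. Let $\pi_j$ be the mean of $w^S$ over episodes with $j$ classes in the first group. Maclaurin's inequality gives $\pi_0\pi_2\le\pi_1^2$. When these numbers are positive, equality forces $w$ to be constant on each group. Matching just three episode frequencies exactly therefore requires the entire pool.

## 4. Selection

### 4.1. A Brief Introduction to Continuous Learners

**Definition 1.** A metric space has *dimension at most $D$*, for an integer $D\ge0$, if each compact subset can be covered by $O(\zeta^{-D})$ balls of radius $\zeta$ as $\zeta\to0$. The implied constant may depend on the subset.

Examples are subsets of $\mathbb R^D$ and smooth $D$-dimensional submanifolds of a larger parameter space.

**Definition 2.** A *continuous learner* is a continuous map $\mathcal A$ from base datasets to a model space $\Theta$. It is a *risk minimizer* if $\mathcal A(w)$ minimizes $L_w$ for every $w$.

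One example is a fixed number of gradient steps from a fixed initialization, on any objective whose gradient is jointly continuous in the parameters and $w$. The objective need not be $L_w$. It may be a softmax loss with class prior proportional to $w$, and discarded heads do not count toward $D$. Another example is minimization of $L_w$ over a compact $\Theta$, when the losses are continuous and the minimizer is always unique.

### 4.2. Formulation

Throughout, $\Theta$ has dimension at most $D$, and all losses are continuous and nonnegative. We seek a small $w$ for which $L(\mathcal A(w))$ is small. We allow $k\ge1$ loss families $\ell^1,\dots,\ell^k$, with averages $L^a_w$ and $L^a$, so that several performance measures can be controlled together.

Let $m^*(p,D,\varepsilon)$ be the least $m$ with the following property: for every pool, model space, loss family and continuous risk minimizer, some dataset of size at most $m$ satisfies $L(\mathcal A(w))\le(1+\varepsilon)\min L$.

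### 4.3. Guarantees

All proofs are in the Appendix. Constants are not optimized.

#### 4.3.1. Case 1: Continuous Losses

The main tool is a Carathéodory theorem with a continuous parameter.

**Theorem 1.** *Let $X$ be a compact metric space of dimension at most $D$. Let $P_1(\theta,w),\dots,P_h(\theta,w)$ be multilinear polynomials in $w\in\mathbb R^n$ of degree at most $p$. Suppose their coefficients are nonnegative Lipschitz functions of $\theta\in X$, and $P_a(\theta,\mathbf 1)>0$ for all $a,\theta$. For each $\varepsilon\in(0,1]$ there is a Lipschitz map $w:X\to\mathbb R^n_{\ge0}$ such that, for all $a$ and $\theta$,*

$$|\operatorname{supp}w(\theta)|\le\frac{10^5p^2(D+2h+3)}{\varepsilon},\qquad e^{-\varepsilon}\le\frac{P_a(\theta,w(\theta))}{P_a(\theta,\mathbf 1)}\le e^{\varepsilon}.$$

The reason is that the Hessian of a multilinear polynomial has trace zero. It cannot have large positive curvature in almost all directions, so there are many directions in which weights can be pushed cheaply toward zero. With more than $D$ such directions available, one can be chosen continuously in $\theta$.

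Composing this map with the learner and taking a fixed point gives our main theorem.

**Theorem 2.** *For every continuous learner, every $k$ loss families and every $\varepsilon\in(0,1]$, there is a base dataset $w$ of size at most $2\cdot10^5p^2(D+2k+7)/\varepsilon$ such that*

$$e^{-\varepsilon}L^a(\mathcal A(w))\le L_w^a(\mathcal A(w))\le e^{\varepsilon}L^a(\mathcal A(w))\qquad(a=1,\dots,k).$$

**Corollary 4.1.** *For every continuous learner, every model $\theta^\circ$ and every $\varepsilon\in(0,1]$, some dataset of size at most $4\cdot10^5p^2(D+11)/\varepsilon$ satisfies*

$$L(\mathcal A(w))\le e^\varepsilon\big(L(\theta^\circ)+\Delta\big),\qquad \Delta=\max\{0,\;L_w(\mathcal A(w))-L_w(\theta^\circ)\}.$$

*For a continuous risk minimizer, some dataset of this size satisfies $L(\mathcal A(w))\le e^\varepsilon\min L$.*

The term $\Delta$ is an optimization error on the selected classes alone. This is the relevant form for gradient descent on nonconvex losses, whose exact minimizers need not be continuous.

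The guarantee extends to novel classes when the pool is a sample of all possible classes, as assumed in [1].

**Corollary 4.2.** *Let $\Theta$ be compact and let the candidate classes $c_1,c_2,\dots$ be i.i.d. Suppose $\ell_S(\theta)=\ell(c_S,\theta)$, where $\ell\ge0$ is bounded, measurable and symmetric in the classes, and continuous in $\theta$. Let $R(\theta)$ be the expected loss on $p$ fresh classes, and let $\mathcal A_n$ be a continuous risk minimizer for the first $n$ candidates. Almost surely, there are datasets $w_n$ within the budget of Corollary 4.1 such that*

$$\limsup_{n\to\infty}R(\mathcal A_n(w_n))\le e^\varepsilon\min R.$$

#### 4.3.2. Case 2: Bounded Losses

For additive error and bounded losses, almost no reweighting is needed.

**Theorem 3.** *Suppose the $k$ loss families take values in $[0,1]$. Put $r=D+k+3$ and let $48p^2r\le m\le n$. For every continuous learner there is a dataset $w\in[0,1]^n$ with $|\sum_iw_i-m|\le1$, at most $4r$ entries outside $\{0,1\}$, and*

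$$|L^a_w(\mathcal A(w))-L^a(\mathcal A(w))|\le 96p^2r/m\qquad(a=1,\dots,k).$$

#### 4.3.3. Case 3: Strongly Convex Losses

Now suppose each $\ell_S$ is differentiable and $\mu$-strongly convex on $\mathbb R^D$. Let $\theta^*$ minimize $L$, and let $G>0$ bound all $\|\nabla\ell_S(\theta^*)\|$. It suffices to balance these gradients, so no fixed point is needed. Put $r=D+2$, $Z=m^p/p!$, $\kappa=24p^2r/m^2$ and $\tau=2\kappa m$. Define

$$u(z)=\Big(\frac1{GZ}\sum_Sz^S\nabla\ell_S(\theta^*),\ \sum_iz_i-m\Big),$$

$$\Psi(z)=\sqrt{\|u(z)\|^2+\tau^2/4}+\kappa\sum_iz_i(1-z_i).$$

Let $\delta=\kappa\tau^2/(C_0n^{3/2})$ for a sufficiently large absolute constant $C_0$.

> **Algorithm 1. Negative Curvature Selection**
>
> 1. Set $z\leftarrow(m/n)\mathbf 1$.
> 2. While $I=\{i:0<z_i<1\}$ has more than $4r$ elements:
>    - Take a unit eigenvector $y$ for the least eigenvalue of the submatrix of $\nabla^2\Psi(z)$ on $I$. Extend it by zeros and choose its sign so that $\langle\nabla\Psi(z),y\rangle\le0$.
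>    - Set $z\leftarrow z+ty$, with the largest $t\le\delta$ that keeps $z$ in $[0,1]^n$.
> 3. Return the set $U$ of the $m$ largest coordinates.

**Theorem 4.** *Under these assumptions, for each integer $m$ with $48p^2r\le m\le n$, Algorithm 1 stops after $n^{O(1)}$ iterations. The minimizer $\theta_U$ of the unweighted loss $L_{\mathbf 1_U}$ satisfies*

$$\|\theta_U-\theta^*\|\le\frac{124\,G\,p^2(D+2)}{\mu m}.$$

Each iteration makes one pass over the $\binom np$ episode gradients and computes one eigenvector. If $L$ has a Lipschitz gradient, the excess pool loss is $O(m^{-2})$ with the other parameters fixed.

## 5. Optimality

The third obstacle of Section 3.2 can be made quantitative, and it matches the upper bound.

**Theorem 5.** *Let $p,D\ge2$ and $m\ge p$. There are a pool and strongly convex nonnegative losses on $\mathbb R^D$ whose unique risk minimizer $\mathcal A$ is continuous, such that every dataset of size at most $m$ satisfies*

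$$\frac{L(\mathcal A(w))}{\min L}\ge1+\frac15\left(\exp\frac{p^2D}{216\,m}-1\right).$$

**Corollary 5.1.** *For $p,D\ge2$ and $\varepsilon\in(0,1]$,*

$$\frac{p^2D}{1080\,\varepsilon}\le m^*(p,D,\varepsilon)\le\frac{8\cdot10^5p^2(D+11)}{\varepsilon}.$$

Table 1 collects the results.

**Table 1.** Guarantees for continuous risk minimizers, with $p,D\ge2$ and $Cp^2D\le m\le n$ for a large absolute constant $C$.

| Losses | Selected classes | Guarantee | Method |
|---|---|---|---|
| Continuous, nonnegative | At most $m$, weighted | Worst-case ratio $1+\Theta(p^2D/m)$ | Fixed point |
| Continuous, in $[0,1]$ | $m+O(D)$, all but $O(D)$ of weight 1 | Excess loss $O(p^2D/m)$ | Fixed point |
| Differentiable, strongly convex | Exactly $m$, unweighted | Parameter error $O(Gp^2D/(\mu m))$ | Algorithm 1 |

## 6. Conclusions

We determined, up to an absolute constant, the worst-case number of weighted base classes that a continuous risk minimizer needs to be nearly optimal on its pool. The guarantee concerns the trained model and uses no similarity proxy. For strictly convex losses, $D+1$ freely weighted episodes give the exact optimum [8], whereas $m$ classes can be forced to lose a relative $\Omega(p^2D/m)$.

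The upper bound is informative only when the pool is large compared with $p^2D/\varepsilon$. It remains open whether the optimal budget can be reached efficiently for all convex losses, or from only a few images per candidate class.

# Appendix

## A. Proofs of the Main Results

### A.1. A Continuous Partial Coloring

Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. Unmarked vector norms are Euclidean.

**Lemma 1.** *Let $H$ be a symmetric $d\times d$ matrix with zero diagonal and $\sum_{i,i'}|H_{ii'}|\le Md^2$. Let $E$ be symmetric of rank at most $q$. If $j\ge1$ and $r=j+q\le d/4$, then $\lambda_j(H+E)\le8Mr$.*

*Proof.* At least $d/2$ rows of $H$ have absolute sum at most $2Md$. Let $H'$ be the principal submatrix on these rows, of order $d'\ge d/2$. Its eigenvalues are at least $-2Md$, so

$$0=\operatorname{tr}H'\ge-2Md(r-1)+(d'-r+1)\lambda_r(H').$$

Since $d'-r+1\ge d/4$, we get $\lambda_r(H')\le8Mr$. Thus $y^\top Hy\le8Mr\|y\|^2$ on an $r$-dimensional subspace. Its intersection with $\ker E$ has dimension at least $j$. ∎

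Call a coordinate of $z\in Q=[0,b]^n$ *free* if it lies in $(0,b)$.

**Lemma 2.** *Let $X$ be compact of dimension at most $D$. Let $u=(u_1,\dots,u_q)$ consist of multilinear polynomials in $z$ whose coefficients are Lipschitz in $\theta\in X$. Let $s,M>0$, and let $z^0:X\to Q$ be Lipschitz with*

$$u(\theta,z^0(\theta))=0,\qquad\sum_iz^0_i(\theta)(b-z^0_i(\theta))\le s.$$

*Put $r=D+q+2$ and $\tau=16Mrs$, and let $f\ge4r$. Suppose that at every $(\theta,z)\in X\times Q$ with $\|u(\theta,z)\|_\infty\le\tau$,*

$$\sum_{i,i'\in I}|\partial_i\partial_{i'}u_j|\le M|I|^2\quad\text{for all }j\text{ and all }I\text{ with }|I|>f.\tag{1}$$

*Then there is a Lipschitz $z:X\to Q$ such that every $z(\theta)$ has at most $f$ free coordinates and satisfies $\|u(\theta,z(\theta))\|_\infty\le\tau$.*

*Proof.* All derivatives are taken in $z$.

**Step 1: the potential.** Put $\kappa=8Mr$, so that $\tau=2\kappa s$. Let

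$$\phi(u)=\frac1\beta\log\sum_j\big(e^{\beta u_j}+e^{-\beta u_j}\big),\qquad\beta=\frac{2\log(2q)}{\kappa s}.$$

Then $\phi(u)\ge\|u\|_\infty$, $\phi(0)=\kappa s/2$ and $\|\nabla\phi\|_1\le1$. Define

$$J(\theta,z)=\phi(u(\theta,z))+\kappa\sum_iz_i(b-z_i)+\frac{\kappa s}{2nb}\sum_i\sqrt{z_i(b-z_i)}.$$

We have $J\ge\|u\|_\infty\ge0$. The last term is at most $\kappa s/4$, so $J(\theta,z^0(\theta))\le7\tau/8$.

Suppose $J(\theta,z)\le\tau$, and let $I$ be a set of more than $f$ free coordinates. On $I$, the Hessian of $\phi\circ u$ is the sum of $H=\sum_j(\partial_j\phi)\nabla^2u_j$ and a symmetric matrix of rank at most $q$. By multilinearity $H$ has zero diagonal, and by (1) its absolute entries sum to at most $M|I|^2$. The second term of $J$ has Hessian $-2\kappa\,\mathrm{Id}$, and the third is concave. Lemma 1 gives

$$\lambda_{D+2}\big(\nabla^2J|_I\big)\le-\kappa.\tag{2}$$

**Step 2: the boundary.** Define the *depth* of a coordinate as $\min(z_i,b-z_i)$. The first two terms of $J$ have bounded gradients, while the square root has infinite slope at both endpoints. So there is $\gamma\in(0,b/8)$ such that $J$ increases in $z_i$ on $[0,4\gamma]$ and decreases on $[b-4\gamma,b]$, whatever the other arguments are.

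Let $\sigma:[0,b]\to[0,b]$ send points of depth at most $3\gamma$ to the nearer endpoint, fix points of depth at least $4\gamma$, and interpolate linearly in between. It is Lipschitz, and applying it coordinatewise never increases $J$.

Let $\Lambda(z)$ be diagonal, with entry $0$ at depth at most $\gamma$, entry $1$ at depth at least $2\gamma$, and linear in between. Set $g=\Lambda\nabla J$ and $N=\Lambda\nabla^2J\Lambda$, taking entries indexed by coordinates of depth at most $\gamma$ to be zero. Both are Lipschitz on $X\times Q$.

**Step 3: one move.** Let $\|y\|\le1$ and $0<\delta\le\gamma/2$. The move $z\mapsto z+\delta\Lambda y$ stays in $Q$, and each coordinate that moves keeps depth at least $\gamma/2$. Taylor's theorem therefore gives a constant $C>0$, independent of $\theta,z,y,\delta$, with

$$J(\theta,z+\delta\Lambda y)-J(\theta,z)\le\delta g^\top y+\tfrac12\delta^2y^\top Ny+C\delta^3\|y\|^3.$$

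Fix $\delta=\min(\gamma/2,\kappa/(8C))$. Fix an integer $T$ with $T\kappa\delta^2/8>\tau$, and put $\omega=4T/\tau$ and $N'=N+\omega gg^\top$. For every real $a$ we have $\delta a-\omega\delta^2a^2/2\le1/(2\omega)$. Hence, whenever $y^\top N'y\le-\kappa\|y\|^2/2$,

$$J(\theta,z+\delta\Lambda y)-J(\theta,z)\le\frac{\tau}{8T}-\frac{\kappa\delta^2}{8}\|y\|^2.\tag{3}$$

**Step 4: choosing the move continuously.** Suppose $z:X\to Q$ is Lipschitz and $J(\theta,z(\theta))\le\tau$ for all $\theta$. Let $Y$ be the compact set of $\theta$ at which more than $f$ coordinates have depth at least $2\gamma$. For $\theta\in Y$, (2) gives a $(D+2)$-dimensional subspace on which $y^\top Ny\le-\kappa\|y\|^2$. Intersecting it with $g^\perp$ shows that $\lambda_{D+1}(N')\le-\kappa$.

Let $\chi$ equal $1$ on $(-\infty,-\kappa]$, equal $0$ on $[-\kappa/2,\infty)$, and be linear in between. Put $\Pi(\theta)=\chi(N'(\theta,z(\theta)))$. This map is Lipschitz, because a Lipschitz scalar function acts on symmetric matrices as a Lipschitz map in the Frobenius norm. Every $y$ in the range of $\Pi(\theta)$ satisfies $y^\top N'y\le-\kappa\|y\|^2/2$. On $Y$, at least $D+1$ eigenvalues of $\Pi$ equal $1$.

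We claim that a single vector $x$ satisfies $\Pi(\theta)x\ne0$ for all $\theta\in Y$. Take $x$ standard Gaussian. For fixed $\theta\in Y$,

$$\Pr(\|\Pi(\theta)x\|\le t)\le t^{D+1}.$$

Fix $K>0$ and take a $\zeta$-net in $Y$ of size $O(\zeta^{-D})$. If $\|x\|\le K$ and $\Pi(\theta)x=0$ somewhere on $Y$, then $\|\Pi(\theta')x\|=O(K\zeta)$ at some net point $\theta'$. By a union bound this has probability $O(\zeta^{-D}\zeta^{D+1})$, which tends to zero. Letting $K\to\infty$ shows that almost every $x$ works.

Fix such an $x$, let $\nu=\min_Y\|\Pi x\|>0$, and put

$$y(\theta)=\frac{\Pi(\theta)x}{\max(\nu,\|\Pi(\theta)x\|)}.$$

If $Y$ is empty, put $y=0$. The map $y$ is Lipschitz, has norm at most $1$, and has norm exactly $1$ on $Y$. Replace $z$ by $\sigma(z+\delta\Lambda y)$, which is again Lipschitz.

**Step 5: termination.** Perform Step 4 exactly $T$ times, starting from $z^0$. By (3), $J\le7\tau/8+\tau/8=\tau$ throughout, so every step is valid.

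If some $\theta$ belonged to $Y$ in all $T$ steps, its final potential would be at most $\tau-T\kappa\delta^2/8<0$, which is impossible. So each $\theta$ lies outside $Y$ at some step. After the move in that step, all but at most $f$ of its coordinates have depth below $3\gamma$, and $\sigma$ sends them to endpoints. A coordinate at an endpoint never moves again. ∎

### A.2. Proof for Theorem 1

Let $r=D+2h+3$.

**Lemma 3.** *In the setting of Theorem 1, let $v:X\to\mathbb R^n_{\ge0}$ be Lipschitz, with $|\operatorname{supp}v(\theta)|\le s$ and $P_a(\theta,v(\theta))>0$ for all $a,\theta$. Suppose $\tau=12288p^2r/s\le1/4$. Then there is a Lipschitz $v^+\ge0$ with*

$$|\operatorname{supp}v^+(\theta)|\le\frac{3s}4,\qquad\left|\log\frac{P_a(\theta,v^+(\theta))}{P_a(\theta,v(\theta))}\right|\le2\tau.$$

*Proof.* We suppress $\theta$ and write $\odot$ for the coordinatewise product. For $\xi>0$ set

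$$v_i'=\max(v_i-\xi,0),\qquad z_i^0=\min(1,v_i/\xi).$$

By compactness, we can choose $\xi$ so that $|\log(P_a(v')/P_a(v))|\le\tau/2$ everywhere. Note that $z^0_i=1$ on the support of $v'$. Also, both $\sum_i z_i^0$ and $\sum_i z_i^0(2-z_i^0)$ are at most $s$.

With $\mathcal D=\sum_i\partial/\partial z_i$, define

$$F_a(z)=\frac{P_a(v'\odot z)}{P_a(v')},\qquad G_a=\sum_{j=0}^p(2p)^{-j}\mathcal D^jF_a.$$

These polynomials are multilinear with nonnegative Lipschitz coefficients. The auxiliary polynomial $G_a$ controls both Hessians: for $z\ge0$,

$$\mathcal D^2F_a\le4p^2G_a,\qquad\mathcal D^2G_a\le4p^2G_a.\tag{4}$$

Every variable occurring in $F_a$ equals $1$ at $z^0$. Hence $F_a(z^0)=1$, $\mathcal D^jF_a(z^0)\le p^j$ and $G_a(z^0)\le2$.

Apply Lemma 2 with $b=2$, $f=s/8$, $M=768p^2/s^2$ and the $q=2h+1$ polynomials

$$F_a-1,\qquad G_a-G_a(z^0),\qquad\frac1s\sum_i(z_i-z_i^0).$$

Here $r=D+q+2$ and $16Mrs=\tau$, and $\tau\le1/4$ implies $f\ge4r$. To check (1), note that $\|u\|_\infty\le\tau$ gives $G_a\le3$. All second derivatives are nonnegative, so (4) bounds their sum by $12p^2=Mf^2$.

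Let $z$ be the resulting map and put $v^+=v'\odot z$. Since $\sum_iz_i\le5s/4$, at most $5s/8$ coordinates equal $2$. At most $s/8$ are free, so at most $3s/4$ are nonzero. Finally, $|F_a(z)-1|\le\tau$ gives $|\log F_a(z)|\le4\tau/3$, and $\tau/2+4\tau/3\le2\tau$. ∎

Let $m=10^5p^2r/\varepsilon$. Start from $v=\mathbf 1$ and apply Lemma 3 with $s_j=n(3/4)^j$, for $j=0,1,\dots$, as long as $s_j>m$. The condition $\tau\le1/4$ holds each time. Over these steps $\sum_j1/s_j\le4/m$, so the total logarithmic error is at most $98304p^2r/m\le\varepsilon$. ∎

### A.3. Proof for Theorem 2

The function $e_p^{1/p}$ is concave on the nonnegative orthant [20]. Therefore

$$W=\Big\{w\ge0:\ e_1(w)\le3n,\ \ e_p(w)\ge\tfrac13\tbinom np\Big\}$$

is a nonempty compact convex set of base datasets. Its image $X=\mathcal A(W)$ is compact of dimension at most $D$.

Fix $\eta>0$. Lipschitz functions are uniformly dense in $C(X)$, so there are Lipschitz functions $\tilde\ell_S^a$ with

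$$\ell^a_S+\eta\le\tilde\ell^a_S\le\ell^a_S+2\eta\quad\text{on }X.$$

Apply Theorem 1 with accuracy $\varepsilon/2$ to the $h=k+2$ polynomials $e_1$, $e_p$ and $\sum_Sw^S\tilde\ell_S^a(\theta)$. We obtain a continuous map $\theta\mapsto w(\theta)$ with the stated size bound. The guarantees for $e_1$ and $e_p$ place its values in $W$. Dividing the remaining guarantees by the one for $e_p$ gives

$$e^{-\varepsilon}\tilde L^a(\theta)\le\tilde L^a_{w(\theta)}(\theta)\le e^\varepsilon\tilde L^a(\theta)\qquad(\theta\in X).\tag{5}$$

The map $v\mapsto w(\mathcal A(v))$ sends $W$ continuously into itself. By Brouwer's theorem it has a fixed point $w_\eta$. Thus (5) holds with dataset $w_\eta$ and model $\mathcal A(w_\eta)$.

Let $\eta\to0$ along a sequence for which $w_\eta$ converges in $W$. The size bound is a closed condition, and the inequalities pass to the limit by continuity. ∎

### A.4. Proof for Corollaries 4.1 and 4.2

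Apply Theorem 2 with accuracy $\varepsilon/2$ to $\ell^1_S=\ell_S$ and the constant losses $\ell^2_S\equiv\ell_S(\theta^\circ)$. Then

$$L(\mathcal A(w))\le e^{\varepsilon/2}\big(L_w(\theta^\circ)+\Delta\big)\le e^\varepsilon\big(L(\theta^\circ)+\Delta\big).$$

For a risk minimizer, take $\theta^\circ=\mathcal A(\mathbf 1)$ and note that $\Delta=0$. This proves Corollary 4.1.

For Corollary 4.2 it suffices to show that $\sup_\Theta|L-R|\to0$ almost surely. Fix $\eta>0$. By dominated convergence, each model has an open neighborhood over which the supremum and infimum of $\ell$ differ by at most $\eta$ in expectation. Finitely many such neighborhoods cover $\Theta$. A U-statistic with integrable kernel converges almost surely to its mean [21]. Applying this to the finitely many suprema and infima gives $\limsup_n\sup_\Theta|L-R|\le\eta$. Let $\eta\to0$ along a sequence. ∎

### A.5. Proof for Theorem 3

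Put $Z=m^p/p!$ and $W=\{z\in[0,1]^n:|\sum_iz_i-m|\le1\}$. For $z\in W$,

$$e_j(z)\le\frac{(m+1)^j}{j!},\qquad(j+1)e_{j+1}(z)\ge(m-1-j)\,e_j(z).$$

Since $m\ge48p^2$, these give

$$\frac{e_{p-2}(z)}Z\le\frac{3p^2}{m^2},\qquad\frac{e_{p-1}(z)}Z\le\frac{3p}m,\qquad\frac{e_p(z)}Z\ge\prod_{j=1}^p\Big(1-\frac jm\Big)\ge\frac12.\tag{6}$$

Let $X=\mathcal A(W)$, and first suppose the losses are Lipschitz on $X$. Apply Lemma 2 with $b=1$, $z^0=(m/n)\mathbf 1$, $s=m$, $f=4r$, $M=3p^2/m^2$ and the $k+1$ polynomials

$$\sum_iz_i-m,\qquad u_a(\theta,z)=\frac1Z\sum_Sz^S\big(\ell_S^a(\theta)-L^a(\theta)\big).$$

They vanish at $z^0$, and $\tau=48p^2r/m\le1$. If $\|u\|_\infty\le\tau$, then $z\in W$. By (6), each second derivative then has absolute value at most $M$, so (1) holds.

We obtain a continuous $z:X\to W$ with at most $4r$ free coordinates and

$$|L^a_{z(\theta)}(\theta)-L^a(\theta)|=\frac{Z\,|u_a(\theta,z(\theta))|}{e_p(z(\theta))}\le2\tau.$$

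A fixed point of $z\circ\mathcal A$ on the compact convex set $W$ is the required dataset. For continuous losses, approximate uniformly by Lipschitz losses with values in $[0,1]$ and pass to a convergent subsequence. Having at most $4r$ free coordinates is a closed condition. ∎

### A.6. Proof for Theorem 4

Initially $u=0$, so $\Psi\le\tau/2+\kappa m=\tau\le1$. As long as $\Psi\le\tau$, we have $\|u\|\le\tau$, and (6) applies.

The function $\phi(u)=\sqrt{\|u\|^2+\tau^2/4}$ has gradient of norm at most $1$. So the Hessian of $\phi\circ u$ is the sum of a zero-diagonal matrix with entries bounded by $3p^2/m^2$ and a matrix of rank at most $D+1$. Lemma 1 with $j=1$ shows that the chosen direction satisfies $y^\top\nabla^2\Psi\,y\le-\kappa$.

Along a step of length at most $\delta\le n^{-1/2}$, the coordinate sum is at most $m+2$. Since $\|y\|_1\le\sqrt n$, the $j$-th derivative of $u$ along the step has norm $O(n^{j/2})$ for $1\le j\le3$. The $j$-th derivative of $\phi$ has norm $O(\tau^{1-j})$. Hence the third derivative of $\Psi$ along the step is at most $C_0n^{3/2}/\tau^2$ in absolute value, for an absolute constant $C_0\ge1$.

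A step of length $t\le\delta$ therefore decreases $\Psi$ by at least $\kappa t^2/2-\kappa t^2/6=\kappa t^2/3$. Each iteration either has length $\delta$ or fixes a new coordinate at an endpoint. So there are at most $n+3\tau/(\kappa\delta^2)=n^{O(1)}$ iterations.

At the end, rounding the free coordinates down and then correcting the cardinality gives an $m$-set within $\ell_1$ distance $8r+1\le9r$ of $z$. The set $U$ is at least as close. The bounds (6) hold on the segment from $z$ to $\mathbf 1_U$, so

$$\|\nabla L_{\mathbf 1_U}(\theta^*)\|\le2G\Big(\tau+9r\cdot\frac{3p}m\Big)\le\frac{124\,Gp^2r}m.$$

Strong convexity gives $\mu\|\theta_U-\theta^*\|\le\|\nabla L_{\mathbf 1_U}(\theta^*)\|$. ∎

### A.7. Proof for Theorem 5 and Corollary 5.1

For $x\in\mathbb R^N_{\ge0}$ let $E_j(x)=e_j(x)/\binom Nj$. Newton's inequalities [22, Theorem 51] say that this sequence is log-concave. It has no internal zeros, so $E_{j-t}E_{j+t}\le E_j^2$ whenever the indices lie in $[0,N]$.

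**The pool.** Put

$$t=\lfloor p/2\rfloor,\qquad g=\lfloor D/2\rfloor,\qquad b=2m/g,\qquad\rho=e^{t^2/(4b)}.$$

Write $(N)_j=N(N-1)\cdots(N-j+1)$, and choose $N\ge p$ so large that $(N)_t^2/(N)_{2t}\le\rho^2$. The pool has $g$ blocks, each consisting of two groups of $N$ classes. An episode has *type $(a,j)$* if it lies in block $a$ and has exactly $j$ classes in the first group. There are $K_j=\binom Nj\binom N{p-j}$ episodes of this type.

**The losses.** Assign the following losses, and zero to all other episodes:

$$\begin{aligned}
\text{type }(a,0):&\quad\rho|\theta_{2a-1}|/K_0,\\
\text{type }(a,t):&\quad\big(|1-\theta_{2a-1}|+|1-\theta_{2a}|\big)/K_t,\\
\text{type }(a,2t):&\quad\rho|\theta_{2a}|/K_{2t}.
\end{aligned}$$

Then add $\zeta\|\theta-\mathbf 1\|^2/\binom np$ to every episode, with $\zeta>0$. All losses are now strongly convex. The minimizer of $L_w$ is unique and lies in $[0,1]^D$, so it depends continuously on $w$.

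Let $\pi_{a,j}$ be the mean of $w^S$ over episodes of type $(a,j)$. The objective $e_p(w)L_w$ separates over coordinates. The terms for $\theta_{2a-1}$ and $\theta_{2a}$ are

$$\rho\,\pi_{a,j}|\theta_i|+\pi_{a,t}|1-\theta_i|+\zeta'(\theta_i-1)^2,\tag{7}$$

with $j=0$ and $j=2t$ respectively, where $\zeta'=\zeta e_p(w)/\binom np>0$.

**Small datasets distort the episode frequencies.** Let $w$ have size at most $m$. In at least $g/2$ blocks, the first group has at most $b$ selected classes. Fix such a block $a$. Let $x,y$ be the weights on its two groups, and let $s=|\operatorname{supp}x|\le b$.

If $s\ge2t$, Newton's inequalities for the $s$ nonzero weights give

$$\frac{(2t)!\,e_{2t}(x)}{(t!\,e_t(x))^2}\le\frac{(s)_{2t}}{(s)_t^2}=\prod_{j=0}^{t-1}\Big(1-\frac t{s-j}\Big)\le e^{-t^2/b}=\rho^{-4}.$$

By the choice of $N$, it follows that $E_{2t}(x)\le\rho^{-2}E_t(x)^2$. This also holds when $s<2t$, since the left side is then zero. Using $\pi_{a,j}=E_j(x)E_{p-j}(y)$ and $E_p(y)E_{p-2t}(y)\le E_{p-t}(y)^2$, we obtain

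$$\pi_{a,0}\,\pi_{a,2t}\le\rho^{-2}\pi_{a,t}^2.$$

Thus $\rho\,\pi_{a,j}\le\pi_{a,t}$ for some $j\in\{0,2t\}$. By (7), the corresponding coordinate of $\mathcal A(w)$ equals $1$.

**The pool loss.** In $\binom npL$, each of the first $2g$ coordinates contributes at least $\rho|\theta_i|+|1-\theta_i|\ge1$, and contributes $\rho$ when it equals $1$. Also $\binom npL(0)=2g+\zeta D$. For sufficiently small $\zeta$, independent of $w$,

$$\frac{L(\mathcal A(w))}{\min L}\ge\frac{2g+(\rho-1)g/2}{2g+\zeta D}\ge1+\frac{\rho-1}5.$$

Since $t\ge p/3$ and $g\ge D/3$, we have $\log\rho=t^2g/(8m)\ge p^2D/(216m)$. This proves Theorem 5.

The lower bound in Corollary 5.1 follows from $e^x-1\ge x$. The upper bound is Corollary 4.1 with accuracy $\varepsilon/2$, because $e^{\varepsilon/2}\le1+\varepsilon$ for $\varepsilon\le1$. ∎
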